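\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Yan--Xu bound for the approximate inverse of a balanced symmetric matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be an $n\times n$ symmetric matrix, $n\ge 3$, whose off-diagonal
elements lie in $[m,M]$ with $m>0$, and in which each diagonal element is the
sum of the other elements of its row. Yan and Xu approximated $T^{-1}$ by a
diagonal matrix minus a constant matrix, with an explicit elementwise error
bound of order $M^2/(m^3n^2)$. We give a short proof of their theorem, based on
one matrix identity and a comparison of two quadratic forms. The proof yields a
strictly smaller bound, which is at most $2M/[m^2(n-1)^2]$ and is optimal up to
an absolute constant when $M/m\le n$.
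\end{abstract}

\end{frontmatter}

\section{Introduction}
Explicit approximations to an inverse matrix serve as preconditioners for
linear systems and as variance formulas in statistical models with many
parameters. This note concerns the balanced symmetric matrices $T=(t_{i,j})$ of
order $n\ge3$ with positive elements, which are defined by
\begin{equation}\label{balanced}
t_{i,j}=t_{j,i}>0,\qquad t_{i,i}=\sum_{k\ne i}t_{i,k},\qquad i,j=1,\ldots,n.
\end{equation}
(For $n=2$ such a matrix is singular.) An example is the Fisher information
matrix of the $\beta$-model for random graphs \cite{YanXuCLT}.

Following the work of Simons and Yao \cite{SimonsYao} on matrices with negative
off-diagonal elements, Yan and Xu \cite{YanXu} approximated $T^{-1}$ by the
matrix $S=(s_{i,j})$ with
\[
s_{i,j}=\frac{\delta_{i,j}}{t_{i,i}}-\frac1{t_{..}},\qquad
t_{..}=\sum_{k\ne l}t_{k,l},
\]
where $\delta_{i,j}$ is the Kronecker delta and the sum is over ordered pairs.
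They bounded the error by deriving a recursion for it, comparing the largest and
smallest elements of each row, and maximizing a contraction coefficient by
calculus. Yan \cite{Yan} later applied the same scheme to diagonally dominant
matrices. In the next section we prove their theorem, with a smaller bound, by
estimating the two terms of an exact formula for the error. No recursion,
contraction estimate or case distinction is needed.

\section{A direct bound on the approximation error}
Write $m$ and $M$ for the smallest and largest off-diagonal elements of $T$, put
$r=M/m$, and let $\|A\|=\max_{i,j}|a_{i,j}|$. The inequality between the two
ends of \eqref{main} below is Theorem~1 of \cite{YanXu}.

\begin{theorem}\label{thm}
If $n\ge3$ and $T$ satisfies \eqref{balanced}, then
\begin{equation}\label{main}
\|T^{-1}-S\|\le\frac{3n-5}{2(n-2)}\cdot\frac{M}{m^2(n-1)^2}
<\frac{C(m,M)}{(n-1)^2}+\frac1{2m(n-1)^2},
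\end{equation}
where
\[
C(m,M)=\frac{M}{m^2}\cdot\frac{nM+(n-2)m}{2(n-2)m}.
\]
\end{theorem}

\begin{proof}
Let $\one$ be the vector of ones and $T_0=m[(n-2)I+\one\one^\top]$. For every
$x\in\mathbb R^n$,
\begin{equation}\label{form}
x^\top Tx=\sum_{i<j}t_{i,j}(x_i+x_j)^2\ge m\sum_{i<j}(x_i+x_j)^2=x^\top T_0x.
\end{equation}
So $T$, like $T_0$, is positive definite. Inversion reverses this inequality,
since $y^\top B^{-1}y=\max_x(2y^\top x-x^\top Bx)$ for positive definite $B$.
As $T_0\,[2(n-1)I-\one\one^\top]=2m(n-1)(n-2)I$, we obtain
\begin{equation}\label{inverse}
y^\top T^{-1}y\le y^\top T_0^{-1}y
=\frac{2(n-1)\,y^\top y-(\one^\top y)^2}{2m(n-1)(n-2)},\qquad y\in\mathbb R^n.
\end{equation}

Let $D=\operatorname{diag}(t_{1,1},\ldots,t_{n,n})$, and let $p_1,\ldots,p_n$ be
the columns of $P=TD^{-1}-I$. Multiplying out gives
$P^\top T^{-1}P=T^{-1}-D^{-1}+D^{-1}P$, that is,
\begin{equation}\label{error}
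(T^{-1}-S)_{i,j}
=\left[\frac1{t_{..}}-\frac{(1-\delta_{i,j})\,t_{i,j}}{t_{i,i}t_{j,j}}\right]
+p_i^\top T^{-1}p_j.
\end{equation}
Since $t_{i,i}\ge(n-1)m$ and $t_{..}\ge n(n-1)m$, the bracket is the difference
of two numbers between $0$ and $M/[m^2(n-1)^2]$.

To bound the last term, note that the nonzero coordinates of $p_i$ are the
$n-1$ positive numbers $t_{k,i}/t_{i,i}$, $k\ne i$, whose sum is $1$. Any two of
them, say $a\le b$, satisfy $b\le ra$, and hence $a^2+b^2\le(1+r)ab$. Summing
this over all $(n-1)^2$ ordered pairs of indices gives
\begin{equation}\label{pairs}
2(n-1)\,p_i^\top p_i\le(1+r)(\one^\top p_i)^2.
\end{equation}
The Cauchy--Schwarz inequality for the positive definite matrix $T^{-1}$,
followed by \eqref{inverse} and \eqref{pairs}, now shows that
\begin{equation}\label{remainder}
|p_i^\top T^{-1}p_j|\le\max_k\,p_k^\top T^{-1}p_k\le\frac{r}{2m(n-1)(n-2)}.
\end{equation}
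Therefore, by \eqref{error},
\[
\|T^{-1}-S\|\le\frac{M}{m^2(n-1)^2}+\frac{M}{2m^2(n-1)(n-2)},
\]
which is the first inequality in \eqref{main}. The second, multiplied by
$2m(n-2)(n-1)^2$, reads $(3n-5)r<nr^2+(n-2)(r+1)$. It holds because the right
side exceeds the left by $n(r-1)^2+3r-2>0$.
\end{proof}

\section{Discussion}
The ingredients of the proof have precedents. Formula \eqref{error} is the
Neumann expansion of $T^{-1}$ about $D^{-1}$, stopped after two terms and with
its exact remainder. For ordinary graph Laplacians, the idea of controlling such
a remainder by a spectral bound underlies the estimates of von Luxburg, Radl and
Hein \cite[Proposition~5]{LRH} and of Jochmans and Weidner
\cite[Theorem~2]{JW}. The comparison of $T$ with $T_0$, and of their inverses,
appears in Hillar, Lin and Wibisono \cite[Section~1 and Lemma~7.1]{HLW}.
Inequality \eqref{pairs} is a weak form of the classical P\'olya--Szeg\H{o}
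reverse of the Cauchy--Schwarz inequality. To recover the constants of
\cite{YanXu} from these ingredients, it is essential to keep the term
$-(\one^\top y)^2$ in \eqref{inverse}, rather than use only the least eigenvalue
of $T_0$.

An error bound of order $M/(m^2n^2)$ can also be deduced from
$T^{-1}-S=T^{-1}(I-TS)$ and \cite[Theorem~1.1]{HLW}, which states that the
absolute row sums of $T^{-1}$ are at most $(3n-4)/[2m(n-1)(n-2)]$. However, that
theorem is proved there by a long extremal argument. Moreover, its product with
$\|I-TS\|$ does not give the bound of Yan and Xu: when $M=m$ we have
$\|I-TS\|=2/n$, and the product is too large by the factor $2(n-1)/n$.

Yan and Xu suggested that the dependence of their bound on $m$ and $M$ might be
improved. Theorem~\ref{thm} improves it, and the following example shows that
only a constant factor remains to be gained when $M/m\le n$. Let $T$ be
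balanced, with $t_{1,2}=t_{2,1}=M$ and all other off-diagonal elements equal to
$m$. For $u=(1,-1,0,\ldots,0)^\top$ we have $Tu=(n-2)mu$ and
$Su=u/[M+(n-2)m]$. The first coordinate of $(T^{-1}-S)u$ is the difference of
two elements of $T^{-1}-S$, so
\[
\|T^{-1}-S\|\ge\frac{M}{2(n-2)m\,[M+(n-2)m]}\ge\frac{M}{4m^2(n-1)^2}
\qquad\text{if } M/m\le n.
\]
Since $(3n-5)/[2(n-2)]\le2$, our bound is attained within a factor of $8$ in
this range. In addition, the limit $3/2$ of this coefficient cannot be lowered.
Indeed, for $T=T_0$ the diagonal elements of $T^{-1}-S$ equal
\[
\frac1{mn(n-1)}+\frac1{2m(n-1)(n-2)}\sim\frac{3}{2mn^2}.
\]

Finally, the proof extends to symmetric diagonally dominant matrices with
positive elements, where $t_{i,i}\ge\sum_{k\ne i}t_{i,k}$ and $n\ge3$. We keep
the definitions of $m$, $M$ and $t_{..}$, which involve only off-diagonal
elements. There are just two changes: the first equality in \eqref{form} becomes
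``$\ge$'', and $\one^\top p_i=1$ becomes $0<\one^\top p_i\le1$. Neither affects
\eqref{inverse}--\eqref{remainder}, so \eqref{main} holds however large the
diagonal elements are. Deleting $1/t_{..}$ from \eqref{error} gives the same
bound for $\|T^{-1}-D^{-1}\|$. For this last quantity, Yan
\cite[Corollary~1]{Yan} obtained the order $M^2/(m^3n^2)$, assuming that
$M/m=o(n)$ and that $M$ also bounds the excesses
$t_{i,i}-\sum_{k\ne i}t_{i,k}$.

\end{document}
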